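# A Short Proof that Kojima's $H^2$ Path and Merrill's Path Coincide for Separable Functions on $\tilde K_1$ and $\tilde J_1$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f:R^n\to R^n$ be separable. Todd showed that Kojima's algorithm with the homotopy $H^2$ and Merrill's restart algorithm follow the same path when both use the triangulation $\tilde K_1$, or both use $\tilde J_1$. The two algorithms are understood to share their grid, their starting function and their perturbation for resolving degeneracy. We give a proof that needs no barycentric coordinates and no case distinction, and that treats both triangulations at once. Each simplex projects onto a triangle of each of Kojima's planar triangulations. His homotopy is therefore affine on the simplex, and it has the same values as Merrill's at the vertices.

AMS(MOS) Subject Classification: 90C99

Key Words: Piecewise-linear homotopy, separable functions, triangulations, modularity

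## SIGNIFICANCE AND EXPLANATION

A system of equations is separable if its left-hand side is a sum of functions of one variable each. To solve it by following a piecewise-linear path, one may interpolate the whole sum on a high-dimensional grid, or interpolate each term on a planar grid and then add. For the two standard grids these procedures are known to agree. This note derives the agreement from one property of the grids: a simplex is a staircase of unit steps, and it remains a staircase when some coordinates are ignored.

## 1. Introduction.

We are concerned with two algorithms that seek a zero of a continuous function $f:R^n\to R^n$. Both begin with an affine function $f^0:R^n\to R^n$ having a unique zero $x^0$, and both replace
$$h(x,t)=t f(x)+(1-t)f^0(x),\qquad (x,t)\in R^n\times[0,1],$$
by a piecewise-linear function whose zeros are followed from $(x^0,0)$. Merrill's algorithm [5] interpolates $h$ on a triangulation of $R^n\times[0,1]$. Kojima's algorithm [3] requires $f$ to be a sum of functions of single coordinates. With the homotopy called $H^2$, it interpolates the corresponding terms of $h$ on $n$ triangulations of $R\times[0,1]$ and adds the results.

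Todd [7, theorem 6.2] (see also [8]) proved that for the triangulations $\tilde K_1$ and $\tilde J_1$ the two paths are the same. The substance is his lemma 6.1, that the two piecewise-linear functions are equal. His proof evaluates both at an arbitrary point. It splits the coordinates into two classes, constructs a triangle for each coordinate, collects the $n+2$ barycentric weights of the point into $3n$ new weights, and rearranges a double sum. It is written out for $\tilde K_1$, with $\tilde J_1$ left as the analogous case.

We compare the two functions only at vertices, where there is nothing to compute. This suffices once Kojima's function is known to be affine on each of Merrill's simplices, and that follows by projection. The weights, the two classes and the rearrangement all drop out.

The theorem is Todd's, and the triangles used below are the ones he writes down in coordinates. That coordinate projections of a staircase triangulation are simplicial is a classical feature of products of ordered complexes; see Eilenberg and Steenrod [2, chapter II, section 8]. A related familiar fact is that the Lovász extension [4] of an additive set function is linear. Todd [9] went on to study the large regions on which the homotopy is affine for separable and partially separable functions. Our contribution is only the shorter argument, which uses none of these results. Our comparison is with the proof in [7], from which we also take the description of Kojima's algorithm; we have not had access to the full texts of [3], [8] and [9].

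Section 2 recalls the triangulations, and section 3 contains the whole proof. Section 4, which the theorem does not need, shows that the same argument accounts for the modularity of Merrill's extra steps and extends to terms in several variables.

## 2. Triangulations.

For $m\ge1$, let $\bar u^1,\dots,\bar u^{m+1}$ be the unit vectors of $R^{m+1}$, the last being the direction of $t$. Take a point $\bar y^0\in Z^m\times\{0\}$, signs $s_1,\dots,s_m\in\{-1,+1\}$ and $s_{m+1}=+1$. Starting from $\bar y^0$, make the $m+1$ *steps* $s_i\bar u^i$ in any order $\pi$:
$$\bar y^j=\bar y^{j-1}+s_{\pi(j)}\bar u^{\pi(j)},\qquad 1\le j\le m+1. \tag{1}$$
The points visited span a simplex $\langle\bar y^0,\dots,\bar y^{m+1}\rangle$. The two standard triangulations of $R^m\times[0,1]$ [6, chapter III] consist of all such simplices satisfying, respectively,
$$\tilde K_1:\ \ s_i=+1\ \text{ for } 1\le i\le m;\qquad\qquad \tilde J_1:\ \ \bar y^0_i\ \text{is odd for } 1\le i\le m. \tag{2}$$
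Each condition in (2) is imposed one coordinate at a time, and neither restricts the order of the steps.

Fix one of the two types, and write $T_m$ for the triangulation of $R^m\times[0,1]$ of that type. The *interpolant* of a function with respect to $T_m$ is the function that agrees with it at the vertices and is affine on each simplex. There is only one, since an affine function on a simplex is determined by its values at the vertices.

Working with the unit grid loses nothing. A grid that has been scaled and translated in each $x_i$, in the same way for both algorithms, is reduced to the unit grid by a change of variables that preserves separability.

## 3. Separable functions.

Let $f$ be *separable*, that is, $f(x)=\sum_{i=1}^n f^i(x_i)$ with $f^i:R\to R^n$. The affine function $f^0$ has a decomposition $f^0(x)=\sum_{i=1}^n f^{0i}(x_i)$ of the same kind. Put
$$p_i(x,t)=(x_i,t),\qquad h^i(x_i,t)=tf^i(x_i)+(1-t)f^{0i}(x_i),$$
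so that $h=\sum_i h^i\circ p_i$. Let $\ell$ be the interpolant of $h$ with respect to $T_n$, and $\ell^i$ the interpolant of $h^i$ with respect to $T_1$. Merrill's homotopy is $\ell$, and Kojima's homotopy $H^2$ is
$$\hat\ell=\sum_{i=1}^n \ell^i\circ p_i .$$

**Lemma 3.1.** *For either type of triangulation, $\hat\ell=\ell$.*

**Proof.** Let $\sigma\in T_n$ be given by (1). The linear map $p_i$ annihilates every step of $\sigma$ except those in the directions of $x_i$ and $t$. So it maps the vertices of $\sigma$ onto those of the triangle obtained by starting at $(\bar y^0_i,0)$ and making the steps $(s_i,0)$ and $(0,1)$ in the order in which they occur in $\sigma$. By (2), this triangle $p_i(\sigma)$ belongs to $T_1$.

Hence $\ell^i\circ p_i$ is affine on $\sigma$ and agrees with $h^i\circ p_i$ at the vertices of $\sigma$. Summing over $i$, we see that $\hat\ell$ is affine on $\sigma$ and agrees with $h$ at its vertices. These two properties define $\ell$ on $\sigma$. ∎

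To pass to the theorem, we recall what is meant by the path of an algorithm with homotopy $g$. In the nondegenerate case, the component of $g^{-1}(0)$ containing $(x^0,0)$ is a piecewise-linear path with that end point, and the algorithm traverses it. In the degenerate case the right-hand side $0$ is perturbed; the lexicographic rule amounts to replacing it by $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and letting $\varepsilon\downarrow0$. See [1, 6]. As usual, two algorithms being compared use the same perturbation.

**Theorem 3.2** (Todd). *Let $f$ be separable. Merrill's algorithm with $\tilde K_1$ (respectively $\tilde J_1$), and Kojima's algorithm with $H^2$ and $\tilde K_1$ (respectively $\tilde J_1$) for every coordinate, generate the same path, given the same grid, the same $f^0$ and, under degeneracy, the same perturbation.*

**Proof.** By lemma 3.1, $\ell^{-1}(c)=\hat\ell^{-1}(c)$ for every right-hand side $c\in R^n$, perturbed or not. Since $\ell(\cdot,0)=f^0$ is a bijection, this set has exactly one point with $t=0$. Each algorithm follows this set from this point. ∎

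## 4. Modularity and partial separability.

Kojima's algorithm keeps one triangle $\tau_i\in T_1$ for each coordinate, and works in the convex cell
$$C(\tau_1,\dots,\tau_n)=\{(x,t)\mid (x_i,t)\in\tau_i,\ 1\le i\le n\}.$$
Merrill's algorithm may pass through many simplices of one such cell. In the terminology of [7], a passage between adjacent simplices is *modular* if $\ell$ is affine on their union.

**Corollary 4.1.** *Let $f$ be separable, and let $\sigma,\sigma'\in T_n$ be adjacent. If $p_i(\sigma)=p_i(\sigma')$ for all $i$, the passage from $\sigma$ to $\sigma'$ is modular. This is so, in particular, if $\sigma'$ arises from $\sigma$ by interchanging two consecutive steps, neither of which is in the direction of $t$.*

**Proof.** Both simplices lie in $C(p_1(\sigma),\dots,p_n(\sigma))$. On this cell every $\ell^i\circ p_i$ is affine, and hence so is $\ell=\hat\ell$. The interchange described changes neither $\bar y^0$, nor the signs, nor the order of any step relative to the step in $t$. It therefore leaves every $p_i(\sigma)$ unchanged. ∎

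Thus any step of Merrill's algorithm that leaves Kojima's triangles unchanged requires no new evaluation of $f$. The last assertion of the corollary contains lemma 3.2 of [7]. Procedures for avoiding the corresponding pivots are given in [7, section 4], and we do not revisit them.

The proof of lemma 3.1 made no use of the fact that each term involves only one of the $x_i$. For a nonempty set $S\subseteq\{1,\dots,n\}$, write $p_S(x,t)=((x_i)_{i\in S},t)$.

**Lemma 4.2.** *Suppose $h=\sum_{k=1}^r h^k\circ p_{S_k}$, where the nonempty sets $S_k$ may overlap and $h^k:R^{|S_k|}\times[0,1]\to R^n$. Let $\ell$ and $\ell^k$ be the interpolants of $h$ and $h^k$ with respect to $T_n$ and $T_{|S_k|}$, all of type $\tilde K_1$ or all of type $\tilde J_1$. Then $\ell=\sum_{k=1}^r\ell^k\circ p_{S_k}$.*

**Proof.** The map $p_S$ deletes from $\sigma\in T_n$ the steps whose indices are outside $S\cup\{n+1\}$. By (1) and (2), what remains is a simplex of $T_{|S|}$. So $\sum_k\ell^k\circ p_{S_k}$ is affine on $\sigma$ and agrees with $h$ at its vertices, and therefore equals $\ell$ on $\sigma$. ∎

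## REFERENCES

[1] B. C. Eaves, "A Short Course in Solving Equations with PL Homotopies," in *Nonlinear Programming*, SIAM-AMS Proceedings 9, R. W. Cottle and C. E. Lemke (eds.), 1976.

[2] S. Eilenberg and N. Steenrod, *Foundations of Algebraic Topology*, Princeton University Press, Princeton, 1952.

[3] M. Kojima, "On the Homotopic Approach to Systems of Equations with Separable Mappings," *Mathematical Programming Study* 7 (1978), 170-184.

[4] L. Lovász, "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, A. Bachem, M. Grötschel and B. Korte (eds.), Springer-Verlag, Berlin, 1983, 235-257.

[5] O. H. Merrill, "Applications and Extensions of an Algorithm that Computes Fixed Points of Certain Upper Semi-Continuous Point to Set Mappings," Ph.D. Dissertation, University of Michigan, 1972.

[6] M. J. Todd, *The Computation of Fixed Points and Applications*, Springer-Verlag, Berlin, 1976.

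[7] M. J. Todd, "Exploiting Structure in Fixed-Point Computation," Technical Summary Report 1867, Mathematics Research Center, University of Wisconsin-Madison, August 1978.

[8] M. J. Todd, "Exploiting Structure in Piecewise-Linear Homotopy Algorithms for Solving Equations," *Mathematical Programming* 18 (1980), 233-247.

[9] M. J. Todd, "Traversing Large Pieces of Linearity in Algorithms that Solve Equations by Following Piecewise-Linear Paths," *Mathematics of Operations Research* 5 (1980), 242-257.
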